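\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title{Logarithmic mixing of noisy best response in singleton congestion games with bounded costs and in server-assisted network storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $n$ players, each choosing one resource from a personal list of at most $\Delta$, with nondecreasing congestion costs in $[0,1]$. We prove that, on every network, from every initial state and at every inverse noise $\gamma$, noisy best response mixes after $O(e^\gamma L\log(nL))$ revisions per player, where $L=1+\gamma+\log\Delta$. Some games need $\Omega(e^\gamma\log n)$. The bound extends to matroid congestion games at a cost polynomial in $\Delta$. We obtain a similar bound for the storage game of Fagnani and Franci, with hard capacities and multiple copies, provided that units are always on, a fallback server is available and aggregation is weak. The proof turns an integrated Bochner inequality into a logarithmic Sobolev inequality by induction on the number of players.
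\end{abstract}

\noindent\textbf{AMS subject classification.} 91A22, 91A43, 60J27

\section{Introduction}

A standard way of controlling a large network is to give its units utilities that form a potential game, and to let them revise their choices by noisy best response, also called logit dynamics or log-linear learning \cite{Blume}. The state then converges in law to a Gibbs distribution, which favors the maxima of the potential. Such a design is scalable only if the number of revisions needed by each unit grows very slowly with the size of the network.

Fagnani and Franci \cite{FF} applied this method to peer-to-peer storage, where units place atoms of data in their neighbors. They proved convergence. In simulations with up to a thousand units, they found that about ten activations per atom give a nearly optimal allocation. They left open the problem of bounding the convergence time, as well as the case of several copies that must be kept in distinct resources. Without its capacities and its aggregation term, their model is a singleton congestion game \cite{Ros} in which each player has its own list of resources.

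For general potential games, the mixing time can be exponential in the total variation of the potential \cite{Aul}. Fast convergence is known, with modified revision rates, when the players fall into a few interchangeable classes \cite{SS,BM}. Kleer \cite{Kleer} proved polynomial mixing for a class of symmetric games when players may also swap strategies, and asked whether the Gibbs distribution of a matroid congestion game can be sampled efficiently. Chen and Liu \cite{CL} recently gave a centralized polynomial-time sampler, based on a Poincar\'e inequality. A Poincar\'e inequality, even with a constant independent of the number $n$ of players, yields from a worst initial state only a bound of order $n$ revisions per player.

In this paper we show that order $\log n$ revisions per player suffice. The results hold on every network and from every initial state.
\begin{enumerate}
\item[(i)] In a singleton congestion game with nondecreasing costs in $[0,c]$ and lists of size at most $\Delta$, the mixing time at inverse noise $\gamma$ is $O(e^{\gamma c}L\log(nL))$, where $L=1+\gamma c+\log\Delta$. The product $e^{\gamma c}\log n$ cannot be improved. If strategies are bases of matroids, the bound grows by a factor polynomial in $\Delta$.
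\item[(ii)] In the storage game, with hard capacities and any number of copies, suppose that units are always on, that atoms may fall back on a server, and that aggregation is weak. Then the mixing time is $O(\log n)$ for fixed local parameters. It depends linearly on the odds of the peers against the server, and logarithmically on the number of atoms competing for a peer.
\item[(iii)] In the singleton and storage cases, with $\gamma$ of order $\varepsilon^{-1}\log\Delta$, the expected potential comes within $\varepsilon n$ of its maximum in a time that depends only on $\varepsilon$ and the local parameters.
\end{enumerate}
Statement (ii) is false without the server, and also without a restriction on aggregation.

All three statements follow from a logarithmic Sobolev inequality with an explicit constant. We start from the integrated Bochner method \cite{BCDP,KKO,Gob}, in a form close to that of \cite{CL}. That method obtains a spectral gap by discarding a sum of squared second differences. We keep this sum. It is the energy of the first differences, measured in games with one player fewer, so by induction it controls their entropy. At an extremal function of the logarithmic Sobolev problem, this is exactly the quantity that has to be controlled. Extremal functions go back to Rothaus \cite{Rot}, and Salez and Youssef \cite{SY} used them for Markov chains under pointwise curvature bounds. To our knowledge, the inductive step is new.

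Other routes to entropy inequalities have different hypotheses. Spectral independence and bounded marginals give optimal mixing for spin systems, with constants depending on both parameters; see \cite{CLV} for bounded degrees and \cite{DF} for a degree-free version. Chen and Wang \cite{CW} prove an entropy inequality for ultra-log-concave measures. Miao and Yin \cite{MY} prove a logarithmic Sobolev inequality on downward closed families, with a constant exponential in an integrated covariance bound, and deduce near-linear mixing for matchings. Our constant is linear in the inverse curvature, which is what gives the sharp factor $e^{\gamma c}$.

The rest of this section defines the allocation model. Section \ref{sec:game} introduces the game, the examples and the algorithm. Section \ref{sec:analysis} contains the inductive step, Proposition \ref{prop:lsi}, and the main result, Theorem \ref{thm:main}, followed by its corollaries. Section \ref{sec:lower} gives lower bounds, and Section \ref{sec:end} concludes.

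\subsection{The model}

There are $n$ players and a finite set $\mc X$ of resources. Player $i$ has a nonempty list $N_i\subseteq\mc X$ of size at most $\Delta$, where $\Delta\ge2$. An \emph{option} is a pair $e=(i,y)$ with $y\in N_i$. We denote by $E$ the set of options, by $E_i$ those of player $i$, and by $E^y$ those at resource $y$. We write $S+e$ and $S-e$ for adding and removing one element.

Each player selects a basis of a matroid on $E_i$. The main case is that of rank one, where the player selects any single option. A \emph{profile} is a union of bases, one for each player.

Resource $y$ has a value function $v_y:2^{E^y}\to\R\cup\{-\infty\}$ with $v_y(\emptyset)=0$. The value $-\infty$ expresses a hard constraint. We assume that $v_y$ has the \emph{gross substitutes} property, in the form of $M^\natural$-concavity \cite{Mur,FY}: for all $X,Y\subseteq E^y$ and $e\in X\setminus Y$,
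\begin{equation}\label{GS}
\begin{split}
v_y(X)+v_y(Y)\le\max\Big\{&v_y(X-e)+v_y(Y+e),\\
&\max_{g\in Y\setminus X}\big[v_y(X-e+g)+v_y(Y+e-g)\big]\Big\}.
\end{split}
\end{equation}
The standard examples are the laminar concave functions $X\mapsto\sum_F\psi_F(|X\cap F|)$, where any two of the sets $F$ are nested or disjoint and each $\psi_F$ is concave, possibly equal to $-\infty$ beyond some point \cite[Section 6.3]{Mur}.

Put $V(S)=\sum_yv_y(S\cap E^y)$. This is defined for every $S\subseteq E$, including sets in which a player holds more than a basis. We call $S$ \emph{feasible} if $V(S)>-\infty$, and we discard options that are not feasible on their own. Taking $Y=\emptyset$ in (\ref{GS}) shows that subsets of feasible sets are feasible, and that $V(S+e)-V(S)\le V(\{e\})$ for feasible $S\not\ni e$. An \emph{allocation} is a feasible profile, and $\Omega$ is the set of allocations.

\section{The game theoretic set-up and the algorithm}\label{sec:game}

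The potential is
$$\Psi(S)=V(S)+\sum_{\{e,g\}\subseteq S}J_{eg},$$
where the aggregation bonuses $J_{eg}=J_{ge}\ge0$ vanish unless $e,g$ are distinct options at the same resource. The utility of player $i$ is $\Psi(S)-\Psi(S\setminus E_i)$.

For feasible $S\not\ni e$, the marginal utility $u_e(S)=\Psi(S+e)-\Psi(S)$ lies between
$$u_e^-=\min_{S\not\ni e\ \rm feasible}\big[V(S+e)-V(S)\big]
\qquad\text{and}\qquad u_e^+=V(\{e\})+\sum_gJ_{eg}.$$
Note that $u_e^-=-\infty$ if the resource can refuse $e$. We fix $\gamma>0$ and work in one of two settings.

\medskip\noindent{\bf Setting (S).} Each player selects a single option, and
\begin{equation}\label{kappa}
\kappa:=\min_i\frac{\sum_{e\in E_i}\exp(\gamma u_e^-)}{\sum_{e\in E_i}\exp(\gamma u_e^+)}-\eta>0,
\qquad \eta:=\max_e\sum_g\big(\exp(\gamma J_{eg})-1\big).
\end{equation}
The ratio compares the worst and the best situation that a player can face. Two further parameters enter only through logarithms of probabilities. Let $R\ge0$ be such that $u_e(S)\ge u_g^+-R$ whenever $e,g$ belong to the same player and $u_e(S)$ is finite. Let $D$ be the largest $|E^y|$ among the resources whose value function takes the value $-\infty$, with $D=0$ if there are none.

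\medskip\noindent{\bf Setting (M).} The matroids are arbitrary, of rank at most $k$, where $k\ge1$. There are no hard constraints, $J=0$, and all marginal utilities lie in one interval $[\bar u-c,\bar u]$. Here we put $\kappa:=2e^{-\gamma c}$.

\subsection{Examples}

\begin{example}\label{ex:cong}
In a congestion game, each of the $\ell$ users of resource $y$ pays $c_y(\ell)$. Suppose that the $c_y$ are nondecreasing with values in $[0,c]$. Take $J=0$ and $v_y(X)=-\sum_{\ell=1}^{|X|}c_y(\ell)$, a concave function of $|X|$. Singleton games belong to (S), with $\kappa\ge e^{-\gamma c}$, $R=c$ and $D=0$. Matroid congestion games belong to (M).
\end{example}

\begin{example}\label{ex:storage}
In the storage game of \cite{FF}, the players are data atoms. Each unit owns at most $\alpha$ of them, and the list of an atom consists of the out-neighbors of its owner. Peer $y$ has capacity $\beta_y$ and reliability $\lambda_y$. Given the congestion and aggregation parameters $k_c,k_a\ge0$, put
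$$v_y(X)=\sum_{\ell=1}^{|X|}(\lambda_y+k_a-k_c\ell/\beta_y)\quad\text{if }|X|\le\beta_y,$$
and $v_y(X)=-\infty$ otherwise. Put $J_{eg}=k_a$ for two atoms of the same unit at the same peer. Up to a constant, $\Psi$ is the potential of \cite{FF}.

To store several copies in distinct peers, make each copy a player, count copies in $\alpha$, and set $v_y(X)=-\infty$ also when $X$ contains two copies of one atom. The function $v_y$ is still laminar concave.

We add a \emph{server}: a resource $0$ that belongs to every list, has $v_0(X)=\lambda_0|X|$, and gives no bonus. It may be a central cloud, or it may simply stand for the atom waiting at its owner. Its options have $u_e^-=u_e^+=\lambda_0$. Therefore
\begin{equation}\label{Lambda}
\kappa\ge\frac1{1+\Lambda}-(\alpha-1)(e^{\gamma k_a}-1),\qquad
\Lambda:=\Delta\exp\Big(\gamma\big(\max_{y\ne0}\lambda_y+k_a\alpha-\lambda_0\big)\Big).
\end{equation}
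We can take $R=\max_y\lambda_y-\min_y\lambda_y+k_c+k_a\alpha$, with $y=0$ included. The parameter $D$ is at most $\alpha$ times the largest in-degree of a peer.
\end{example}

\subsection{The algorithm}

Each player has an independent Poisson clock of rate one, so that time counts revisions per player. When the clock of $i$ rings, let $T$ be the profile of the other players. Player $i$ then selects the basis $B$ with probability proportional to $\exp(\gamma\Psi(T\cup B))$. In Example \ref{ex:storage} this is the distribution move of \cite{FF}, with all units on and each activating at a rate equal to its number of atoms. The process may start with all atoms on the server.

The resulting process $S(t)$ is reversible with respect to $\mu(S)\propto\exp(\gamma\Psi(S))$ on $\Omega$. Its Dirichlet form is
$$\mc D(f,f)=\sum_i\Ex_\mu\big[\Var_\mu(f\mid S\setminus E_i)\big].$$
For $0<\varepsilon<1$, the mixing time $\tau(\varepsilon)$ is the least $t$ such that, for every initial allocation, the law of $S(t)$ is within total variation distance $\varepsilon$ of $\mu$.

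\section{Analysis of the algorithm}\label{sec:analysis}

We prove a logarithmic Sobolev inequality for an auxiliary process whose rates have no state-dependent normalization, and then compare its Dirichlet form with $\mc D$.

Put $z_i=\sum_{e\in E_i}\exp(\gamma u_e^+)$ in (S), and $z_i=\exp(\gamma\bar u)$ in (M). For $S\subseteq E$ define
$$\varphi(S)=\exp(\gamma\Psi(S))\prod_iz_i^{-|S\cap E_i|}.$$
On $\Omega$ this is proportional to $\mu$. For feasible $S$ and $e\in E_i\setminus S$, let
$$r_e(S)=\frac{\varphi(S+e)}{\varphi(S)},\qquad r_e^\pm=\frac{\exp(\gamma u_e^\pm)}{z_i}.$$
Then $r_e^-\le r_e(S)\le r_e^+\le1$. In (M) we have $r_e^-\ge e^{-\gamma c}$. In (S) we have $\sum_{e\in E_i}r_e^+=1$, and every nonzero $r_e(S)$ is at least $b:=e^{-\gamma R}/\Delta$. Moreover, by (\ref{kappa}), each player has an option with $r_e^->0$. We fix one and call it \emph{safe}: it can be added to any feasible set.

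The first lemma is a weighted form of the spectral curvature condition of \cite{CL}. The link between $M$-convexity and matrix inequalities of this kind is known from \cite{BH}.

\begin{lemma}\label{lem:curv}
Let $S\subseteq E$ be feasible and write $r_e=r_e(S)$. For all real $(x_e)_{e\notin S}$,
$$\Big(\sum_er_ex_e\Big)^2\ge\sum_{e\ne g}\frac{\varphi(S+e+g)}{\varphi(S)}x_ex_g+\sum_er_e(r_e^--\eta r_e^+)x_e^2,$$
where the middle sum is over ordered pairs, and $\eta=0$ in (M).
\end{lemma}

\begin{proof}
Options with $r_e=0$ contribute nothing, so we omit them. For $e\ne g$ put
$$q_{eg}=\exp\big(\gamma[V(S+e+g)+V(S)-V(S+e)-V(S+g)]\big).$$
Thus $\varphi(S+e+g)/\varphi(S)=r_er_gq_{eg}\exp(\gamma J_{eg})$. We claim that, for distinct $e,g,h$,
\begin{equation}\label{ultra}
0\le q_{eg}\le1,\qquad q_{eg}\le\max(q_{eh},q_{gh}).
\end{equation}
For options at one resource $y$, apply (\ref{GS}) with $X=(S\cap E^y)+e+g$, first with $Y=S\cap E^y$ and then with $Y=(S\cap E^y)+h$. Two options at different resources have $q=1$, which settles the remaining cases.

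Set $q_{ee}=\min_{g\ne e}q_{eg}$, or $q_{ee}=1$ if there is no other option. Now (\ref{ultra}) holds for all triples. For each $s\in[0,1]$, the relation $q_{eg}\le s$ is therefore symmetric and transitive. Its indicator matrix consists of all-one diagonal blocks and zeros, so it is positive semidefinite. Integrating over $s$ shows that $(1-q_{eg})$ is positive semidefinite. With $w_e=r_ex_e$, this reads
$$\Big(\sum_ew_e\Big)^2\ge\sum_{e\ne g}q_{eg}w_ew_g+\sum_eq_{ee}w_e^2.$$
From $2w_ew_g\le w_e^2+w_g^2$ we also get
$$\sum_{e\ne g}q_{eg}\big(\exp(\gamma J_{eg})-1\big)w_ew_g\le\eta\sum_ew_e^2.$$
Finally, since $J\ge0$, for $e\in E_i$ and $g\neq e$ we have
$$r_eq_{eg}\ge z_i^{-1}\exp\big(\gamma[V(S+g+e)-V(S+g)]\big)\ge r_e^-.$$
Hence $r_e(q_{ee}-\eta)\ge r_e^--\eta r_e^+$, and the lemma follows.
\end{proof}

The induction runs over the following family. A \emph{system} consists of a set $I$ of active players and a feasible set $P$ of options of the other players. These frozen players may hold more than a basis. The weight of a set $S$ of active options is $\phi(S)=\varphi(P\cup S)$. The \emph{states} of the system are the profiles of $I$ with positive weight. States exist: in (S) every player can take its safe option, and in (M) every profile is feasible. The original game is the system with all players active and $P=\emptyset$.

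Inside a system we write $r_e(S)$ for $r_e(P\cup S)$. Lemma \ref{lem:curv} and the bounds on the rates hold unchanged, with $\phi$ in place of $\varphi$. Summing over states, we put
$$\la f,f'\ra=\sum_S\phi(S)f(S)f'(S),\qquad Z=\la1,1\ra,\qquad
\Ent(f^2)=\Big\la f^2,\log\frac{Zf^2}{\la f,f\ra}\Big\ra.$$

Let $S$ be a state and $e\notin S$ an active option with $r_e(S)>0$. Define $\partial_ef(S)$ to be twice the difference between the average of $f$ over the profiles contained in $S+e$ and the value $f(S)$. In (S), this is just the change in $f$ when the owner of $e$ switches to $e$. The auxiliary process has generator
$$\mc Lf(S)=\sum_{e\notin S}r_e(S)\,\partial_ef(S).$$
Here and below, terms of zero weight are omitted. The process is irreducible. In (S) the players can move one by one to their safe options, and in (M) any two bases are joined by single exchanges.

A \emph{direction} $a$ consists of an active player $i$ and an unordered pair of its bases $B,B'$ that differ by one exchange and satisfy $\phi(B\cup B')>0$. It defines a new system, with active players $I-i$ and frozen set $P\cup B\cup B'$. We mark the objects of that system with the subscript $a$. For its states $T$, put
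$$\nabla_af(T)=f(T\cup B')-f(T\cup B),$$
where the order of $B,B'$ is fixed arbitrarily. Let $\omega_a$ be $2$ divided by the number of bases contained in $B\cup B'$, so that $\omega_a=1$ in (S). The weight of $T\cup B$ times the rate from $T\cup B$ to $T\cup B'$ equals $\omega_a\phi(T\cup B\cup B')$, which is symmetric in $B$ and $B'$. So the process is reversible, and its Dirichlet form is
\begin{equation}\label{form}
\mc E(f,f'):=-\la\mc Lf,f'\ra=\sum_a\omega_a\la\nabla_af,\nabla_af'\ra_a.
\end{equation}

\begin{lemma}\label{lem:bochner}
In every system, for every function $f$ of the state,
\begin{equation}\label{bochner}
\la\mc Lf,\mc Lf\ra\ge\sum_a\omega_a\,\mc E_a(\nabla_af,\nabla_af)+\kappa\,\mc E(f,f).
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:curv} at each state, with $x_e=\partial_ef(S)$ for active options and $x_e=0$ otherwise. This gives $\la\mc Lf,\mc Lf\ra\ge\Sigma_1+\Sigma_2+\Sigma_3$, where
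\begin{align*}
\Sigma_1+\Sigma_2&=\sum_S\sum_{e\ne g}\phi(S+e+g)\,\partial_ef(S)\,\partial_gf(S),\\
\Sigma_3&=\sum_S\sum_e\phi(S+e)(r_e^--\eta r_e^+)\big(\partial_ef(S)\big)^2.
\end{align*}
The sum $\Sigma_1$ collects the terms in which $e,g$ belong to different players, and $\Sigma_2$ collects the others.

\emph{Different players.} Expand $\partial_e$ and $\partial_g$ into single exchanges. Fix an ordered pair of directions $a=(i,\{B,B'\})$ and $a'=(j,\{C,C'\})$ with $i\ne j$, and a profile $T$ of the remaining players. Let $f_{00},f_{10},f_{01},f_{11}$ be the values of $f$ at the four corresponding profiles. Each of them contributes one term, always with the coefficient $\omega_a\omega_{a'}\phi(T\cup B\cup B'\cup C\cup C')$. The four terms add up to this coefficient times
$$\sum_{p,p'\in\{0,1\}}(f_{1-p,p'}-f_{pp'})(f_{p,1-p'}-f_{pp'})=(f_{11}-f_{10}-f_{01}+f_{00})^2.$$
The right side is $(\nabla_{a'}\nabla_af(T))^2$. Summing over $T$ and $a'$, and using (\ref{form}) in the system $a$, we find $\Sigma_1=\sum_a\omega_a\mc E_a(\nabla_af,\nabla_af)$. It remains to prove that $\Sigma_2+\Sigma_3\ge\kappa\mc E(f,f)$.

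\emph{One player, setting (S).} Group the terms of $\Sigma_2$ by the set $S+e+g$. This set contains three profiles. If $f_1,f_2,f_3$ are their values, the group contributes $\phi(S+e+g)$ times
$$2\sum_{\rm cyclic}(f_2-f_1)(f_3-f_1)=(f_1-f_2)^2+(f_1-f_3)^2+(f_2-f_3)^2.$$
Hence, for $a=(i,\{e,e'\})$, the coefficient of $\phi(T+e+e')(\nabla_af(T))^2$ in $\Sigma_2+\Sigma_3$ is
$$\sum_{g\in E_i\setminus\{e,e'\}}r_g(T+e+e')+r_e^-+r_{e'}^--\eta(r_e^++r_{e'}^+)\ge\sum_{g\in E_i}r_g^--\eta\ge\kappa.$$

\emph{One player, setting (M).} If a set $S+e$ contains $p$ profiles, with values $f_1,\dots,f_p$ and mean $\bar f$, then $4\sum_j(f_j-\bar f)^2=(4/p)\sum_{j<l}(f_j-f_l)^2$. Therefore
\begin{equation}\label{form2}
\sum_S\sum_e\phi(S+e)\big(\partial_ef(S)\big)^2=2\mc E(f,f),
\end{equation}
and so $\Sigma_3\ge\kappa\mc E(f,f)$. To show that $\Sigma_2\ge0$, we use the rank-two argument familiar from \cite{ALOV}. Fix the set $S+e+g=T\cup H$, where $H$ is its part in $E_i$. Write $e\sim g$ if $H-e-g$ is a basis. These pairs are the bases of the dual of the restriction to $H$, a matroid of rank two. After deleting isolated vertices, $\sim$ is thus a complete multipartite graph.

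Let $f_{eg}=f(T\cup(H-e-g))$, and let $m_e$ be the mean of $f_{eg}$ over $g\sim e$. The group contributes $4\phi(T\cup H)$ times
$$\sum_{e\sim g}(f_{eg}-m_e)(f_{eg}-m_g)=\sum_{e\sim g}(f_{eg}-m_e-m_g)^2-\sum_{e\sim g}m_em_g.$$
The sums are over ordered pairs, and the identity holds because $\sum_{e\sim g}m_e(f_{eg}-m_e)=0$. Adding a constant to $f$ does not change the left side, so we may assume $\sum_em_e=0$. Then $\sum_{e\sim g}m_em_g=-\sum_Q(\sum_{e\in Q}m_e)^2\le0$, where $Q$ runs over the parts of the graph. So each group is nonnegative.
\end{proof}

We also need to know that passing to a direction does not lose too much weight.

\begin{lemma}\label{lem:mass}
In every system and for every direction $a$, we have $Z\le KZ_a$, where
$$K=(1+D)^2b^{-4}\quad\text{in (S)},\qquad K=\Delta^ke^{(k+1)\gamma c}\quad\text{in (M)}.$$
\end{lemma}

\begin{proof}
Let $i$ be the player of $a$, and let $Z'=\sum_T\phi(T)$, summed over the profiles of $I-i$. In (M) we have $Z\le\Delta^kZ'$ and $Z_a\ge e^{-(k+1)\gamma c}Z'$, as required.

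In (S) we have $Z\le Z'$, because $\sum_{e\in E_i}r_e^+=1$. Let $e=(i,y)$ and $e'=(i,y')$ be the two options of $a$, and let $\phi(T)>0$. Apply (\ref{GS}) to $X=(P+e)\cap E^y$ and $Y=(P\cup T)\cap E^y$. Both values are finite, so $y$ accepts $e$ either at once or after the removal of one option of $T\cap E^y$. A removal is needed only if $y$ has a hard constraint. The same holds at $y'\ne y$.

Make these removals, add $e$ and $e'$, and give the displaced players their safe options. The result is $T^*+e+e'$ for a state $T^*$ of the system $a$. Removals do not decrease the weight, and each of the at most four additions multiplies it by at least $b$. Hence $\phi_a(T^*)\ge b^4\phi(T)$. The profile $T$ is determined by $T^*$ and the removed options, for which there are at most $(1+D)^2$ choices. Summing over $T$ gives $Z'\le KZ_a$.
\end{proof}

We now come to the central step.

\begin{proposition}\label{prop:lsi}
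In every system, for every function $f$ of the state,
$$\frac{\kappa}{2+\log K}\,\Ent(f^2)\le\mc E(f,f).$$
\end{proposition}

\begin{proof}
Fix $0<\theta<\kappa/(2+\log K)$. We prove $\theta\Ent(f^2)\le\mc E(f,f)$ by induction on the number of active players. With no active player there is one state and nothing to prove.

For the inductive step, let
$$m=\min_{f\ne0}\frac{\mc E(f,f)-\theta\Ent(f^2)}{\la f,f\ra}.$$
The minimum exists by homogeneity and compactness. Constant functions show that $m\le0$, and we must prove that $m=0$. Since $\mc E(|f|,|f|)\le\mc E(f,f)$, there is a minimizer $f\ge0$ with $\la f,f\ra=Z$.

This minimizer is strictly positive. Otherwise, by irreducibility, it vanishes at a state that has a neighbor where it is positive. Raise its value at that state to a small $s>0$. Then $\mc E(f,f)$ decreases by a term of order $s$, while $\Ent(f^2)$ and $\la f,f\ra$ change by $O(s^2\log(1/s))$. This contradicts minimality.

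We can therefore differentiate at $f$, which gives $-\mc Lf=\theta f\log f^2+mf$. Taking the inner product with $-\mc Lf$ and using $m\le0$, we obtain
\begin{equation}\label{EL}
\la\mc Lf,\mc Lf\ra\le\theta\,\mc E(f,f\log f^2).
\end{equation}
For a direction $a=(i,\{B,B'\})$, put
$$g_a=\nabla_af,\qquad h_a(T)=\max\big\{f(T\cup B)^2,\,f(T\cup B')^2\big\}.$$
The derivative of $s\log s^2$ is the increasing function $2+\log s^2$. By the mean value theorem and (\ref{form}),
\begin{equation}\label{chain}
\mc E(f,f\log f^2)\le2\mc E(f,f)+\sum_a\omega_a\la g_a^2,\log h_a\ra_a.
\end{equation}
All rates $r_e$ are at most one, so $\phi_a(T)$ is at most both $\phi(T\cup B)$ and $\phi(T\cup B')$. With Lemma \ref{lem:mass}, this gives
$$\la h_a,1\ra_a\le\la f,f\ra=Z\le KZ_a.$$
We now use the variational inequality for entropy, followed by the induction hypothesis in the system $a$:
\begin{align*}
\la g_a^2,\log h_a\ra_a&\le\Ent_a(g_a^2)+\la g_a,g_a\ra_a\log\frac{\la h_a,1\ra_a}{Z_a}\\
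&\le\theta^{-1}\mc E_a(g_a,g_a)+\la g_a,g_a\ra_a\log K.
\end{align*}
Inserting this into (\ref{chain}) and (\ref{EL}) yields
$$\la\mc Lf,\mc Lf\ra\le\sum_a\omega_a\mc E_a(g_a,g_a)+\theta(2+\log K)\,\mc E(f,f).$$
The sum over $a$ is the same as in (\ref{bochner}). It cancels, leaving
$$\kappa\,\mc E(f,f)\le\theta(2+\log K)\,\mc E(f,f).$$
By the choice of $\theta$, this forces $\mc E(f,f)=0$. So $f$ is constant and $m=0$, which completes the induction. Finally, let $\theta$ increase to $\kappa/(2+\log K)$.
\end{proof}

We return to the algorithm. Write $\Ent_\mu(F)=\Ex_\mu[F\log(F/\Ex_\mu F)]$, let $\KL$ denote relative entropy, and let $\nu_t$ be the law of $S(t)$.

\begin{theorem}\label{thm:main}
In setting (S), put
$$\rho=\frac{\kappa}{2+4\gamma R+4\log\Delta+2\log(1+D)},\qquad A=\gamma R+\log\Delta.$$
In setting (M), put
$$\rho=\frac{e^{-\gamma c}}{\Delta\,\big(2+(k+1)\gamma c+k\log\Delta\big)},\qquad A=k(\gamma c+\log\Delta).$$
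Then $\rho\Ent_\mu(f^2)\le\mc D(f,f)$ for every $f:\Omega\to\R$. Consequently, for every initial law and every $t\ge0$,
\begin{equation}\label{decay}
\KL(\nu_t|\mu)\le e^{-4\rho t}\KL(\nu_0|\mu),\qquad\|\nu_t-\mu\|_{TV}^2\le\frac{nA}2\,e^{-4\rho t}.
\end{equation}
\end{theorem}

\begin{proof}
We apply Proposition \ref{prop:lsi} to the original game, where $\Ent=Z\Ent_\mu$. Below, $T$ runs over the feasible profiles of the players other than $i$.

In (S), two options of one player lie at different resources. Hence $\varphi(T+e+e')=\varphi(T)r_e(T)r_{e'}(T)$, and
$$Z\mc D(f,f)=\sum_i\sum_T\sum_{\{e,e'\}\subseteq E_i}\frac{\varphi(T+e+e')}{\sum_{g\in E_i}r_g(T)}\big(f(T+e)-f(T+e')\big)^2\ge\mc E(f,f),$$
because the denominators are at most one.

In (M), let $\bar f_{i,T}$ be the conditional mean of $f$ given $T$. A sum of squared deviations is smallest when taken around the average, so (\ref{form2}) gives
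$$\mc E(f,f)\le2\sum_i\sum_T\sum_B\sum_{e\in E_i\setminus B}\varphi\big((T\cup B)+e\big)\big(f(T\cup B)-\bar f_{i,T}\big)^2\le2\Delta Z\mc D(f,f).$$
In both settings, substituting the value of $K$ proves the first claim.

The rest is standard \cite{DSC}. If $F_t=\nu_t/\mu$, the inequality $(s-s')(\log s-\log s')\ge4(\sqrt s-\sqrt{s'})^2$ gives
$$\frac d{dt}\KL(\nu_t|\mu)=-\mc D(F_t,\log F_t)\le-4\mc D(\sqrt{F_t},\sqrt{F_t})\le-4\rho\KL(\nu_t|\mu).$$
For an allocation $S$, we have $Z\le1$ and $\varphi(S)\ge b^n$ in (S), while $Z\le\Delta^{kn}$ and $\varphi(S)\ge e^{-\gamma ckn}$ in (M). Thus $\KL(\nu_0|\mu)\le\max_S\log(1/\mu(S))\le nA$. Pinsker's inequality gives the last bound.
\end{proof}

Substituting the parameters of Examples \ref{ex:cong} and \ref{ex:storage} gives the next two results.

\begin{corollary}\label{cor:cong}
Consider a congestion game with nondecreasing costs in $[0,c]$ and lists of size at most $\Delta$. Let $\gamma>0$ and $L=1+\gamma c+\log\Delta$. If each player selects one resource, then
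$$\tau(\varepsilon)\le e^{\gamma c}L\log(nL/\varepsilon^2).$$
If each player selects a basis of its own matroid of rank at most $k$, then
$$\tau(\varepsilon)\le k\Delta\,e^{\gamma c}L\log(nkL/\varepsilon^2).$$
\end{corollary}

\begin{corollary}\label{cor:storage}
Consider the storage game with a server of Example \ref{ex:storage}, with all units on, arbitrary capacities and any number of copies. Let $\Lambda$ be as in (\ref{Lambda}), and suppose that
\begin{equation}\label{weak}
(\alpha-1)(e^{\gamma k_a}-1)\le\frac1{2(1+\Lambda)}.
\end{equation}
This holds for every $\gamma$ if $k_a=0$. Then, with $L=1+\gamma R+\log(\Delta(1+D))$,
$$\tau(\varepsilon)\le2(1+\Lambda)L\log(nL/\varepsilon^2).$$
\end{corollary}

The simulations in \cite{FF} measure the value of the potential rather than the distance from $\mu$. For this criterion, the factor $\log n$ disappears.

\begin{corollary}\label{cor:opt}
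In setting (S), let $\Psi^*=\max_\Omega\Psi$. From every initial allocation,
$$\frac{\Psi^*-\Ex\Psi(S(t))}n\le Re^{-4\rho t}+\frac{2\log\Delta}\gamma.$$
In particular, if $0<\varepsilon\le R$ and (\ref{kappa}) holds at $\gamma=4\varepsilon^{-1}\log\Delta$, then at this $\gamma$ the left side is at most $\varepsilon$ for all $t\ge(4\rho)^{-1}\log(2R/\varepsilon)$.
\end{corollary}

\begin{proof}
Since $|\Omega|\le\Delta^n$, both the Shannon entropy of any law $\nu$ on $\Omega$ and the number $\log\sum_{S\in\Omega}e^{\gamma(\Psi(S)-\Psi^*)}$ lie in $[0,n\log\Delta]$. Therefore
$$\big|\KL(\nu|\mu)-\gamma(\Psi^*-\Ex_\nu\Psi)\big|\le n\log\Delta.$$
The potential of an allocation is a sum of finite marginal utilities, one for each player, so $\Psi^*-\Psi(S(0))\le nR$. Now apply the first inequality in (\ref{decay}).
\end{proof}

\noindent{\bf Remark:} A poorly rated server holds little data. Suppose that $k_a=\lambda_0=0$, that the finite utilities of the peers lie in $[u-w,u]$ with $u>0$, and that some allocation avoids the server. Then $\Psi^*\ge(u-w)n$, while $\Psi$ is at most $u$ times the number of atoms placed in peers. At the times given by Corollary \ref{cor:opt}, the expected fraction of atoms on the server is thus at most $(w+\varepsilon)/u$.

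\section{Lower bounds}\label{sec:lower}

The first example shows that the product $e^{\gamma c}\log n$ in Corollary \ref{cor:cong} is necessary. It consists of disjoint copies of a game considered in \cite{Kleer}.

\begin{example}
Divide the $n$ players into pairs. Each pair shares two resources, with costs $c_y(1)=0$ and $c_y(2)=c$. Encode the choices of a pair by $x_1,x_2\in\{\pm1\}$. A revision of $x_1$ has mean $-\tanh(\gamma c/2)\,x_2$, so $\Ex[x_1-x_2]$ decays at the rate $\sigma=2/(1+e^{\gamma c})$.

Start every pair at $(1,-1)$, and sum $x_1-x_2$ over the pairs. This sum has mean $ne^{-\sigma t}$ at time $t$ and mean zero under $\mu$. Its variance is at most $2n$ under both laws. Chebyshev's inequality gives $\|\nu_t-\mu\|_{TV}\ge1-16e^{2\sigma t}/n$, and therefore
$$\tau(1/4)\ge\frac{1+e^{\gamma c}}4\log\frac n{32}.$$
\end{example}

The other examples concern Corollary \ref{cor:storage}.

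\begin{example}
The factor $\Lambda$ is necessary. Let two atoms share the server and two identical peers of capacity one, with $k_a=k_c=0$. Each peer has odds $\Lambda/3$ against the server. An allocation that uses both peers has probability at most $1/2$, and it is left at the rate $2/(1+\Lambda/3)$. Hence $\tau(1/4)\ge(1+\Lambda/3)/8$.
\end{example}

\begin{example}
The server cannot simply be removed. Take identical peers $1,\dots,n+1$ of capacity one, let $k_a=0$, and give atom $i$ the list $\{i,i+1\}$. The strict Hall condition under which \cite{FF} proves ergodicity is satisfied. An allocation is determined by its empty peer, which performs a simple random walk with rate $1/2$ in each direction. The mixing time is of order $n^2$.
\end{example}

\begin{example}
Some restriction on aggregation is necessary. Let one unit place $\alpha$ atoms in two identical peers of capacity $\alpha$ or on the server, with $k_c=0$ and $\lambda_0=\lambda_1=\lambda_2$. The allocation with all atoms in the first peer has probability at most $1/2$, and it is left at a rate of at most $2\alpha e^{-\gamma k_a(\alpha-1)}$. For fixed $\gamma k_a>0$, the mixing time is exponential in $\alpha$.
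\end{example}

\section{Conclusions}\label{sec:end}

We have shown that noisy best response needs only logarithmically many revisions per player in singleton and matroid congestion games with bounded nondecreasing costs and bounded lists, on every network and at every fixed noise level. The exponential rate in the inverse noise is optimal. For the storage problem of \cite{FF}, this bounds the convergence time and covers multiple copies, when units are always on, a server is available and aggregation satisfies (\ref{weak}).

Three questions remain open here: (i) whether the factor $L$ in Corollary \ref{cor:cong} can be removed; (ii) whether the range $c$ of the costs can be replaced by their largest increment, which would cover linear costs with large loads; (iii) which networks with hard capacities and no server mix in logarithmic time.

\end{document}
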